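# Asymptotically Optimal Quasi-Proportional Auctions for Values of Unknown Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** A winners-pay quasi-proportional auction divides an item in proportion to a weight function of the bids and charges each bidder her bid times her share. We ask which weight function guarantees the most revenue in pure-strategy equilibrium when the auctioneer knows the ratios between the values but not their scale. Wen, Bax and Li studied power weights for one bidder of value $\alpha$ and $n-1$ bidders of value $1$, and optimized the exponent numerically. For that case, with $\alpha$ bounded away from $1$, we determine the asymptotic optimum over all monotone weight functions as $\alpha$ or $n$ grows. When $\alpha\to\infty$ and $n=\alpha^{t+o(1)}$, power weights are asymptotically optimal if and only if $t\le3$. For $t>3$, rounding bids down to a geometric grid earns a strictly larger limiting fraction of the highest value, and no weight function does better. For arbitrary values whose top two have a ratio tending to infinity, we find the asymptotic revenue of the best power. It is asymptotically optimal among smooth increasing weights with convex reciprocal, and among all monotone weights when $n$ grows more slowly than every power of that ratio.

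## 1 Introduction

A quasi-proportional auction is specified by a weight function $f$. In the winners-pay format, bidder $i$ with value $v_i$ and bid $b_i$ has share and utility

$$a_i=\frac{f(b_i)}{\sum_l f(b_l)},\qquad u_i=a_i(v_i-b_i),$$

and the revenue is $\sum_i a_ib_i$. If all bids are zero, the shares are equal. We allow every nondecreasing, right-continuous $f:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. An *equilibrium* always means a pure-strategy Nash equilibrium under complete information.

Which weight function should the auctioneer choose? For values $(\alpha,1)$, Mirrokni, Muthukrishnan and Nadav [6] show that $f(b)=b$ and $f(b)=\sqrt b$ earn $\Omega(\alpha^{1/2})$ and $\Omega(\alpha^{2/3})$. They ask how revenue depends jointly on large $\alpha$ and $n$.

Wen, Bax and Li [11] treat all powers $f(b)=b^p$. For the values $(\alpha,1,\dots,1)$, which they call OLOS (one larger, others symmetric), their Theorem 4 and Corollary 3 give a unique equilibrium and bounds on its bids and revenue. These bounds do not determine the asymptotics of the best revenue $R^*(n,\alpha)$ or the best exponent, which they study numerically. The same authors later found, in computations with the low value fixed at $1$, that exponential weights can beat powers, and they proposed optimizing over a wider class [1].

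Nguyen and Vojnović [7] consider more general auctions that always allocate the item. They prove an upper bound of $o(v_1/\log(v_1/v_2))$ on revenue and nearly attain it. Their bound concerns one auction used for all ratios, whereas in [11] and here the auction may depend on the ratios.

Choosing the best power requires only the ratios between the values. We give every other weight function the same information. For $v_1>v_2\ge\dots\ge v_n>0$, define the *guarantee*

$$G(f)=\inf_{\lambda>0}\ \inf\left\{\frac{\sum_i a_ib_i}{\lambda v_1}:\ \mathbf b\text{ is an equilibrium for the values }\lambda\mathbf v\right\}.$$

Call $f$ *regular* if, on $(0,\infty)$, it is continuously differentiable, $f'>0$, and $1/f$ is convex. Convexity of $1/f$ is the weak form of the condition $ff''<2(f')^2$ used in [1, 11]. Powers and the exponentials $e^{cb}-1$ are regular.

Let $G_{\rm pow}\le G_{\rm reg}\le G_{\rm all}$ be the suprema of $G(f)$ over powers, regular weights and all weights. For OLOS, $G_{\rm pow}=R^*(n,\alpha)/\alpha$. Write

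$$\alpha=\frac{v_1}{v_2},\qquad \theta=\frac{\ln n}{\ln\alpha}.$$

We prove the following.

1. For arbitrary values with $\alpha\to\infty$, we determine $G_{\rm pow}$ up to a factor $1+o(1)$ and show that $G_{\rm reg}\sim G_{\rm pow}$, uniformly in $n$. If $\theta\to0$, then also $G_{\rm all}\sim G_{\rm pow}$.

2. For OLOS with fixed $n$ and $\alpha\to\infty$, we obtain $R^*(n,\alpha)\sim K_n\alpha/\ln\alpha$ with an explicit constant $K_n$.

3. For OLOS with $\alpha\to\infty$ and $\theta\to t\in(0,\infty)$,
$$G_{\rm pow}\to\frac{\sqrt{1+t}-1}{\sqrt{1+t}+1},\qquad G_{\rm all}\to\sup_{r>1}\frac{r^t-1}{\left(\sqrt{r^{1+t}-1}+\sqrt{r-1}\right)^2}.$$
The limits agree exactly when $t\le3$. The second is achieved by powers of bids rounded down to a geometric grid.

4. For OLOS with $\theta\to\infty$ and $\alpha$ bounded away from $1$, the best power loses a fraction asymptotic to $2\sqrt{(1-1/\alpha)/\theta}$ of the highest value. The smallest loss over all weights is asymptotic to $(\ln\theta)/\theta$.

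## 2 Revenue Guarantees for Arbitrary Values

This section first describes best responses and equilibria without assuming continuity of $f$. It then estimates the revenue of the best power and compares it with other weights.

We normalize $v_1=1$, so the scale $\lambda$ is bidder 1's value. We write $N=n-1$, $D=\ln\alpha$, $g=1/f$ and $x=a_1$.

### 2.1 Best Responses and Equilibria

For $\kappa>0$, let

$$\sigma(\kappa)=\min_{b>0}\,\bigl(b+\kappa g(b)\bigr).$$

The minimum exists because $g$ is lower semicontinuous and $g(0+)=\infty$. The function $\sigma$ is increasing and concave, $\sigma(0+)=0$, and $\sigma(q\kappa)\le q\sigma(\kappa)$ for $q\ge1$.

Consider a bidder with value $v$ whose opponents have total weight $S>0$. Her *slope* is the unique $\kappa$ satisfying $v=\sigma(\kappa)+\kappa/S$. It is strictly increasing in both $v$ and $S$.

**Lemma 1.** *Her best responses are exactly the minimizers of $b+\kappa g(b)$. A best response $b$ with share $a$ satisfies $\kappa=(v-b)f(b)(1-a)$. If $\kappa<\kappa'$, every minimizer for $\kappa$ is at most every minimizer for $\kappa'$.*

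*Proof.* The inequality $b+\kappa g(b)\ge\sigma(\kappa)$ rearranges to
$$\frac{v-b}{1+Sg(b)}\le\frac\kappa S.$$
The left side is her utility, and equality holds exactly at the minimizers. This proves the first two claims.

Let $b,b'$ be minimizers for $\kappa<\kappa'$. Adding their optimality inequalities gives $g(b')\le g(b)$. Hence $b-b'\le\kappa(g(b')-g(b))\le0$. ∎

Comparing the utility of a best response $b$ with that of a bid $b'\in(0,b]$ gives

$$b-b'\le(v-b')\left(1-\frac{f(b')}{f(b)}\right)\frac{S}{S+f(b')}.\tag{1}$$

Dropping the middle factor gives, for $b'<b$,

$$f(b')\le S\,\frac{v-b}{b-b'}.\tag{2}$$

The next lemma applies two known tools: the ordinal potential for price competition (see Nocke and Schutz [8]) and Topkis's monotonicity argument [10]. Define

$$\Phi_\lambda(\mathbf b)=\frac{\prod_i f(b_i)(\lambda v_i-b_i)}{\sum_i f(b_i)},\qquad \mathbf b\in\prod_i(0,\lambda v_i).$$

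**Lemma 2.** *Let $f$ be any weight function.*

1. *In every equilibrium, $0<b_i<\lambda v_i$, and $v_i\ge v_l$ implies $b_i\ge b_l$.*
2. *$\Phi_\lambda$ attains its maximum $\Phi^*(\lambda)$, which is continuous in $\lambda$. Every maximizer is an equilibrium.*
3. *If $\lambda<\lambda'$, every maximizer at $\lambda$ is coordinatewise at most every maximizer at $\lambda'$.*

The proof is in Appendix A.1. We fix one maximizer at each scale and call it the *selected* equilibrium.

Say that $f$ *secures* $\rho>0$ if $xb_1\ge\rho\lambda$ in every equilibrium at every scale. The other bidders pay at most $\lambda/\alpha$ in total, so $f$ secures every positive $\rho\le G(f)-1/\alpha$. If $f$ secures $\rho$, then (2) shows that the weight $S$ opposing bidder 1 in any equilibrium at scale $\lambda$ satisfies

$$f(\rho\lambda/2)\le 2S/\rho.\tag{3}$$

**Lemma 3.** *Let $f$ be regular, with elasticity $\eta(b)=bf'(b)/f(b)$. Against positive opposing weight, a bid $b>0$ with share $a$ is a best response for value $v$ if and only if*
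$$b=v\,\frac{(1-a)\eta(b)}{1+(1-a)\eta(b)}.\tag{4}$$
*For every $y>0$, some equilibrium at some scale has $b_1=y$.*

The proof is in Appendix A.2.

### 2.2 The Revenue of the Best Power

For $x\in[1/n,1)$, let $\pi(x)\ge0$ be the solution of

$$\sum_{i\ge2}v_i^{\pi(x)}=\frac{1-x}{x}.$$

This is the exponent that would give bidder 1 the share $x$ if everyone bid her value. It is continuous and strictly increasing in $x$, and

$$\frac1D\ln\frac{x}{1-x}\le\pi(x)\le\frac1D\ln\frac{Nx}{1-x},\tag{5}$$

with equality on the right for OLOS. Set

$$\Gamma=\sup_{1/n\le x<1}\frac{x(1-x)\pi(x)}{1+(1-x)\pi(x)}.$$

Taking $x=3/4$ shows that $\Gamma\ge3/(16D+4)$.

**Theorem 1.** *For all values $v_1>v_2\ge\dots\ge v_n>0$, we have $G_{\rm pow}\ge\Gamma$. As $\alpha\to\infty$,*
$$G_{\rm reg}\le\left(1+O\!\left(\frac{\ln\ln\alpha}{\ln\alpha}\right)\right)\Gamma,$$
*with an absolute implied constant.*

*Proof.* Let $f(b)=b^p$. By homogeneity we may take $\lambda=1$. We begin with the standard share-function argument [2]; related uniqueness results for pricing and procurement are in [3, 4]. With $Z=\sum_i b_i^p$, the equilibrium conditions (4) become

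$$a_iZ=\left(v_i\frac{p(1-a_i)}{1+p(1-a_i)}\right)^p,\qquad\sum_i a_i=1.$$

The $i$th equation has one solution $a_i\in(0,1)$. It is continuous in $(p,Z)$ and decreases strictly from $1$ to $0$ as $Z$ increases. So the equilibrium is unique and continuous in $p$.

Since $a_i\le x$, equation (4) gives $b_i/b_1\ge v_i$. Therefore $(1-x)/x\ge\sum_{i\ge2}v_i^p$, which says that $p\ge\pi(x)$. In particular, $x\to1/n$ as $p\to0$. Also $x\to1$ as $p\to\infty$: on a subsequence where $x$ stayed away from $1$, we would have $b_1\to1>v_2$, which forces $x\to1$.

Thus every $x\in(1/n,1)$ is bidder 1's equilibrium share for some $p\ge\pi(x)$. By (4), her payment alone gives $G_{\rm pow}\ge\Gamma$.

For the upper bound, let $f$ be regular. We may assume $G(f)\ge\Gamma/2$. For large $\alpha$, it then secures $\rho=G(f)-1/\alpha\ge1/(20D)$. Put

$$p=\inf_{y>0}\eta(y),\qquad\delta=\frac{\ln(1/\rho)}{D}=O\!\left(\frac{\ln D}{D}\right).$$

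Given $y$, take an equilibrium with $b_1=y$. For $i\ge2$ we have $b_i\le y$ and $b_i/y\le v_i/\rho\le v_i^{1-\delta}$. Hence

$$\frac{1-x}{x}\le\sum_{i\ge2}(b_i/y)^p\le\sum_{i\ge2}v_i^{(1-\delta)p},$$

so $(1-\delta)p\le\pi(x)$. By (4),

$$\rho\le\frac{x(1-x)\eta(y)}{1+(1-x)\eta(y)}\le\frac{\Gamma}{1-\delta}+\eta(y)-p.$$

Let $\eta(y)$ approach $p$, and use $1/\alpha=O(\Gamma D/\alpha)$. ∎

### 2.3 Removing Regularity When There Are Few Bidders

For a general weight function, bidder 1 may skip whole intervals of bids as the scale grows. When $\theta$ is small, these jumps do not improve the guarantee to first order.

**Theorem 2.** *Along any sequence of value profiles with $\theta\to0$,*
$$G_{\rm all}\sim G_{\rm pow}\sim\Gamma_0,\qquad\text{where }\ \Gamma_0=\sup_{1/n\le x<1}x(1-x)\pi(x).$$

The proof is in Appendix A.3. The theorem applies to every fixed $n$ as $\alpha\to\infty$.

## 3 One High-Value Bidder Against Equal Rivals

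We now take OLOS values, so bidder 1 has value $\lambda$ and each rival has value $\lambda/\alpha$. By Lemma 2, the rivals submit equal bids in every equilibrium. We first construct discontinuous weights, then prove a matching bound for all weights, and finally compare the optimum with the best power.

### 3.1 Staircase Weights

For $r,J>1$, the *staircase weight* is

$$f_{r,J}(b)=J^{\lfloor\log_r b\rfloor},\qquad f_{r,J}(0)=0.$$

It rounds the bid down to a power of $r$ and raises the result to the exponent $\ln J/\ln r$. Put

$$\mu=\frac{r-1}{J-1},\qquad A=r+\mu=1+\mu J.$$

The idea is that the rivals all move up a step together as the scale grows. Bidder 1 must then follow or lose much of her share. She can thus be pushed to bid high even though the rivals receive little in equilibrium.

**Lemma 4.** *Let $M$ be an integer, $C=\alpha r^{-M}$ and $Q=NJ^{-M}$. If $C>1+\mu/(AQ)$, then*
$$G(f_{r,J})\ge\frac Nn\cdot\frac1{CA(1+Q)}.$$

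*Proof.* Every best response is a power of $r$. Comparing $r^i$ with its two neighbors in Lemma 1 shows that a bidder who bids $r^i$ has slope between $(rJ)^i\mu/r$ and $(rJ)^i\mu J$.

Take any equilibrium. Multiplying all bids and values by a power of $r$ preserves the game, so assume the rivals bid $1$. A rival faces weight $S'\ge N$, and her slope $\kappa$ satisfies $\lambda/\alpha=1+\kappa(1+1/S')$. Thus

$$A/r\le\lambda/\alpha\le An/N.$$

If bidder 1 bid $r^i$ with $i\le M-1$, the upper bound on her slope would give

$$\lambda\le r^i\left(1+\mu J+\frac{\mu J^{i+1}}N\right)\le r^{M-1}\left(A+\frac\mu Q\right)<\frac{\alpha A}{r},$$

a contradiction. So she bids at least $r^M=\alpha/C$ and has share at least $1/(1+Q)$. Divide her payment by $\lambda\le\alpha An/N$. ∎

For $t>0$, define

$$\rho_0(t)=\frac{\sqrt{1+t}-1}{\sqrt{1+t}+1},\qquad\rho_1(t)=\max_{r\ge1}\frac1{(\sqrt{r+\mu}+\sqrt\mu)^2},\quad\text{where }\mu=\frac{r-1}{r^t-1}.$$

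At $r=1$ we take $\mu=1/t$. These are the two limits stated in the introduction.

**Lemma 5.** *The function $\rho_1$ is continuous and less than $1$. It equals $\rho_0$ for $t\le3$ and exceeds $\rho_0$ for $t>3$.*

*Proof.* The expression being maximized is positive, jointly continuous in $(r,t)$, and less than $1/r$. So the maximum is attained, is below $1$, and is continuous in $t$. At $r=1$ the expression equals $\rho_0(t)$.

Put $r=e^h$, $w=\sqrt{1+t}$ and $\chi(z)=\ln\int_0^1e^{zu}\,du$. The function $\chi$ is increasing and convex, with $\chi'(0)=1/2$. We have

$$\sqrt t\,(\sqrt{r+\mu}+\sqrt\mu)=we^{X/2}+e^{Y/2},\tag{6}$$

where $X=\chi((1+t)h)-\chi(th)$ and $Y=\chi(h)-\chi(th)$. Convexity gives

$$wX+Y\ge(w+1-t)\,h\,\chi'(th),$$

and $w+1-t=(2-w)(1+w)$ is nonnegative exactly when $t\le3$. In that case $e^z\ge1+z$ shows that (6) is at least $w+1$, its value at $h=0$. For $t>3$, the derivative of (6) at $h=0$ is $(w+1-t)/4<0$. ∎

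For example, $\rho_0(20)\approx0.642$, while $r=1.2$ gives $\rho_1(20)>0.729$.

### 3.2 A Bound for Every Weight Function

Define the growth exponent

$$d(f)=\limsup_{y\to\infty}\frac{\ln f(y)}{\ln y}.$$

If $q>1$ and $f(qy)\le Cf(y)$ for all $y$, then iteration and monotonicity give $d(f)\le\ln C/\ln q$. The reverse hypothesis gives the reverse bound.

In OLOS, the weight opposing bidder 1 is at most $Nf(\lambda/\alpha)$. So if $f$ secures $\rho>2/\alpha$, then (3) gives

$$d(f)\le\frac{\ln(2N/\rho)}{\ln(\rho\alpha/2)}.\tag{7}$$

The central step is a lower bound on $d(f)$ that allows arbitrary jumps.

**Theorem 3.** *For OLOS with $n\ge5$, suppose that a weight function $f$ secures $\rho\in(0,1)$. If $t>0$ and $\rho_1(t)\le\rho$, then*
$$d(f)\ge\left(\frac1t+\frac8{\rho N}\right)^{-1}.$$

The proof is in Appendix A.4. A jump in the rivals' weight can raise bidder 1's bid cheaply. However, she uses the same weight function, so at another scale she must cross that jump herself. The proof sums both effects over all scales and shows that they cannot combine more favorably than on a staircase with equal steps.

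### 3.3 The Optimal Guarantee

Let

$$K_n=\max_{1/n\le x<1}x(1-x)\ln\frac{(n-1)x}{1-x}.$$

Then $K_2\approx0.224$ and $K_n=\tfrac14\ln n+O(1)$. The maximization defining $K_2$ also arises in choosing the exponent of a two-bidder all-pay contest; compare [6, Theorem 1] and [9].

**Theorem 4.** *Consider a sequence of OLOS instances.*

*(a) If $\theta\to0$, then $G_{\rm pow}\sim G_{\rm reg}\sim G_{\rm all}\sim K_n/\ln\alpha$.*

*(b) If $\alpha\to\infty$ and $\theta\to t\in(0,\infty)$, then*
$$G_{\rm pow},\,G_{\rm reg}\to\rho_0(t),\qquad G_{\rm all}\to\rho_1(t).$$
*Hence $G_{\rm pow}/G_{\rm all}\to1$ if and only if $t\le3$.*

*(c) If $\theta\to\infty$ and $\alpha$ is bounded away from $1$, then*
$$1-G_{\rm pow}\sim1-G_{\rm reg}\sim2\sqrt{\frac{1-1/\alpha}{\theta}},\qquad1-G_{\rm all}\sim\frac{\ln\theta}{\theta}.$$

*In (b) and (c), staircase weights achieve the stated asymptotics of $G_{\rm all}$.*

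*Proof.* Part (a) follows from Theorem 2 and (5). Part (c) is proved in Appendix A.5.

In part (b), equation (5) shows that $x(1-x)|\pi(x)-t|\to0$ uniformly in $x$. Since $n\to\infty$,

$$\Gamma\to\max_{0\le x\le1}\frac{x(1-x)t}{1+(1-x)t}=\rho_0(t),\tag{8}$$

where the maximum occurs at $1+(1-x)t=\sqrt{1+t}$. Theorem 1 now gives the first two limits.

For the lower bound on $G_{\rm all}$, fix $r_0>1$. Let $\mu_0,A_0$ be the parameters of the staircase with $r=r_0$ and $J=r_0^t$. Put $Q=\sqrt{\mu_0/A_0}$, fix $C>1+Q=1+\mu_0/(A_0Q)$, and choose

$$M=\lfloor D/\ln r_0\rfloor,\qquad r=(\alpha/C)^{1/M},\qquad J=(N/Q)^{1/M}.$$

Then $r\to r_0$ and $J\to r_0^t$, so Lemma 4 eventually applies. Its bound tends to $1/(CA_0(1+Q))$. As $C\downarrow1+Q$, this tends to $(\sqrt{A_0}+\sqrt{\mu_0})^{-2}$. Taking the supremum over $r_0$ gives $\liminf G_{\rm all}\ge\rho_1(t)$.

For the upper bound, suppose that $\rho_1(t)<\rho<\limsup G_{\rm all}$. Along a subsequence, each instance has a weight function that secures $\rho$. By Lemma 5, there is $t'>t$ with $\rho_1(t')\le\rho$. Theorem 3 gives $d(f)\ge t'-o(1)$, while (7) gives $d(f)\le t+o(1)$. This is a contradiction. The threshold $t=3$ comes from Lemma 5. ∎

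**Corollary 1.** *In cases (b) and (c), any revenue-maximizing exponents satisfy $p^*\sim\ln n/\ln\alpha$.*

*Proof.* The power $b^p$ has $d(f)=p$. In case (b), inequality (7) gives $p^*\le t+o(1)$. By (4) and the maximum computed in (8), its guarantee is at most $\rho_0(p^*)+1/\alpha$. Since $\rho_0$ is strictly increasing, $p^*\ge t-o(1)$. In case (c), apply (13) and (14) of Appendix A.5 with $\varepsilon=1-G_{\rm pow}$. ∎

These results refine two numerical observations in [11]. The revenue $R^*$, which looks almost affine in $\alpha$ in their plots, grows as $K_n\alpha/\ln\alpha$ for fixed $n$. The best exponent, which varies little with $n$ in their plots, grows logarithmically in $n$ for fixed $\alpha>1$.

## 4 Discussion

When the scale is unknown and the top two values are far apart, powers are asymptotically optimal among regular weights. For OLOS they remain asymptotically optimal among all weights up to $n=\alpha^{3+o(1)}$. For larger polynomial growth of $n$, staircases are asymptotically optimal and strictly better.

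Our staircases are tuned to $n$ and $\alpha$. Their guarantee is proved for pure equilibria, and it uses the fact that equal rivals change their bids together. We do not claim that the gain survives mixed strategies or unequal rival values.

Two questions remain open. The first is to determine $G_{\rm all}$ for arbitrary values when $\theta$ does not tend to zero. The second is whether $G_{\rm reg}=G_{\rm pow}$ holds exactly for each OLOS instance.

# Appendices

## A Proofs

### A.1 Proof of Lemma 2

*Part 1.* The all-zero profile is not an equilibrium, since a small positive bid wins the whole item. If some bid is positive, every other bidder faces positive weight and bids strictly between $0$ and her value. The same then holds for the first bidder.

Suppose $v_i\ge v_l$ and $b_i<b_l$. Then $f(b_i)<f(b_l)$, since otherwise bidder $l$ would lower her bid. So bidder $i$ faces more weight and has the larger slope. This contradicts Lemma 1.

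*Part 2.* Write

$$\Phi_\lambda(\mathbf b)=\frac{\prod_i(\lambda v_i-b_i)}{\sum_i\prod_{l\ne i}g(b_l)}.$$

This function is positive and upper semicontinuous, and it tends to $0$ at the boundary of its domain. So it attains its maximum. As a function of $b_i$ it is a positive multiple of $u_i$, so every maximizer is an equilibrium.

Replace each factor $\lambda v_i-b_i$ by its positive part. For fixed $\mathbf b\in(0,\infty)^n$, the result is convex in $\lambda$. Hence $\Phi^*$ is finite and convex on $(0,\infty)$, and therefore continuous.

*Part 3.* Put $F_\lambda=\ln\Phi_\lambda$. It is supermodular, because $-\ln$ is convex, $f$ is nondecreasing, and its remaining terms are separable. Let $\mathbf b,\mathbf b'$ be maximizers at $\lambda<\lambda'$. If $\mathbf b\wedge\mathbf b'\ne\mathbf b$, then

$$\begin{aligned}0&\le F_\lambda(\mathbf b)-F_\lambda(\mathbf b\wedge\mathbf b')\\&<F_{\lambda'}(\mathbf b)-F_{\lambda'}(\mathbf b\wedge\mathbf b')\\&\le F_{\lambda'}(\mathbf b\vee\mathbf b')-F_{\lambda'}(\mathbf b')\le0.\end{aligned}$$

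The strict step holds because $(\lambda v-z)/(\lambda v-y)$ is strictly increasing in $\lambda$ for $y<z<\lambda v$. This contradiction proves $\mathbf b\le\mathbf b'$. ∎

### A.2 Proof of Lemma 3

By convexity, $b$ minimizes $b+\kappa g(b)$ exactly when $\kappa=-1/g'(b)=bf(b)/\eta(b)$. Substituting this into $v=b+\kappa(g(b)+1/S)$ and using Lemma 1 proves the first claim.

Fix $b_1=y$. For $(b_2,\dots,b_n)\in(0,y]^N$, equation (4) determines the scale $\lambda>y$ at which $y$ is a best response for bidder 1. This scale is continuous in the other bids.

Let $\underline b\in(0,y)$ be a best response for value $yv_n$ against weight $f(y)$. At scale $\lambda$, each bidder $i\ge2$ has value greater than $yv_n$ and faces weight at least $f(y)$. So her best responses are at least $\underline b$. They form a compact interval and depend upper hemicontinuously on the bids.

Replace each such best response $z$ by $\min(z,y)$. Kakutani's theorem gives a fixed point of the resulting correspondence on $[\underline b,y]^N$. If $b_i<y$ there, it is a best response. If $b_i=y$, then bidder $i$ faces the same weight as bidder 1 and has a smaller value. All her best responses are then at most $y$, so $b_i$ is again a best response. ∎

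### A.3 Proof of Theorem 2

Since $n\ge2$ and $\theta\to0$, we have $D\to\infty$. By (5), $\Gamma_0\le(\ln n+1)/D\to0$. As $\pi$ is increasing, the supremum defining $\Gamma_0$ can be restricted to $x\ge1/2$, where $(1-x)\pi(x)\le2\Gamma_0$. Hence

$$\frac{\Gamma_0}{1+2\Gamma_0}\le\Gamma\le\Gamma_0.$$

By Theorem 1, it remains to bound $G_{\rm all}$ from above. As in that proof, it suffices to show that $\rho\le(1+o(1))\Gamma_0$ whenever $f$ secures $\rho\ge1/(20D)$.

Put

$$L=\ln(2/\rho),\qquad T=\sqrt{D(\ln n+\ln D)},\qquad\delta=\frac{L+T}{D}.$$

Then $L+\ln n=o(T)$ and $\delta\to0$, uniformly in $f$. Define

$$p=\inf_{y>0}\frac1T\ln\frac{f(e^Ty)}{f(y)}.$$

In every equilibrium, $b_1/b_i\ge\rho/v_i$ for $i\ge2$. Splitting $[\ln b_i,\ln b_1]$ into intervals of length $T$ and a remainder gives

$$\frac{f(b_1)}{f(b_i)}\ge e^{p(\ln(1/v_i)-L-T)}\ge v_i^{-(1-\delta)p}.$$

Thus $(1-\delta)p\le\pi(x)$. Let $\omega$ be the supremum of $x(1-x)$ over all equilibria at all scales. It follows that

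$$p\omega\le\frac{\Gamma_0}{1-\delta}.\tag{9}$$

Fix $y,\xi>0$, and choose scales $y/\rho=\lambda_0<\dots<\lambda_\ell=e^Ty$ with consecutive ratios at most $1+\xi$. At the selected equilibrium for $\lambda_k$, write $B_k,x_k,S_k$ for bidder 1's bid, share and opposing weight. By Lemma 2, $B_k$ and $S_k$ are nondecreasing. Put

$$j_k=\ln\frac{f(B_k)}{f(B_{k-1})},\qquad s_k=\ln\frac{S_k}{S_{k-1}}.$$

Apply (1) to the deviation from $B_k$ to $B_{k-1}$, and use $\lambda_{k-1}/B_{k-1}\le x_{k-1}/\rho$:

$$\frac{B_k}{B_{k-1}}-1\le\frac{\lambda_k}{B_{k-1}}\,j_k\,e^{s_k}(1-x_{k-1})\le(1+\xi)\frac\omega\rho\,e^{s_k}j_k.$$

Since $\ln(1+e^sz)\le s+z$ for $s,z\ge0$, summation gives

$$\ln\frac{B_\ell}{B_0}\le\ln\frac{S_\ell}{S_0}+(1+\xi)\frac\omega\rho\ln\frac{f(B_\ell)}{f(B_0)}.$$

Here $y\le B_0\le y/\rho$ and $\rho e^Ty\le B_\ell\le e^Ty$. Also, by $T=o(D)$ and (3) at $\lambda_0$,

$$S_\ell\le Nf(e^Ty/\alpha)\le Nf(y/2)\le2NS_0/\rho.$$

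Substitute these bounds, let $\xi\to0$, and take the infimum over $y$. With (9), this yields

$$T-3L-\ln N\le\frac{Tp\omega}{\rho}\le\frac{T\,\Gamma_0}{(1-\delta)\rho}.$$

Hence $\rho\le(1+o(1))\Gamma_0$. ∎

### A.4 Proof of Theorem 3

We first prove an inequality for a single step and then sum it along a sequence of equilibria. For $j,s\ge0$, define

$$\phi(s)=\sup_{Q>0}\left(\frac1{\rho(1+Q)}-1\right)\frac{Qe^s}{1+Qe^s},\qquad\Lambda(j,s)=\ln\bigl(1+(1-e^{-j})\phi(s)\bigr).$$

The next lemma uses the idea behind the rearrangement inequality for supermodular functions [5].

**Lemma 6.** *If $\rho_1(t)\le\rho<1$, there is a nonnegative concave function $H$ with $H(0)=0$ such that*
$$\Lambda(j,s)\le H(j)+\frac st-H(s)\qquad\text{for all }j,s\ge0.$$
*In particular, $H$ is subadditive and $H(s)\le s/t$.*

*Proof.* First take $j=s>0$. Put $J=e^s$ and $r=e^{s/t}$, with $\mu,A$ as in Section 3.1. For every $Q>0$,

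$$\frac1\rho\le(\sqrt A+\sqrt\mu)^2\le(1+Q)\left(A+\frac\mu Q\right).$$

Since $A-1+\mu/Q=\mu(1+QJ)/Q$, we get $\phi(s)\le\mu J$. Therefore

$$\Lambda(s,s)\le\ln\bigl(1+\mu(J-1)\bigr)=s/t.$$

This bound also holds at $s=0$.

Only $Q<1/\rho-1$ matters in the definition of $\phi$. So $\phi$ is positive and nondecreasing, and $e^{-s}\phi(s)$ is nonincreasing. It follows that

$$\partial_1\Lambda(z,s)=\frac{e^{-z}\phi(s)}{1+(1-e^{-z})\phi(s)}$$

is nondecreasing in $s$, and that $h(z)=\partial_1\Lambda(z,z)$ is positive and nonincreasing.

Let $H(j)=\int_0^jh(z)\,dz$, which is concave. We have $\partial_1\Lambda(z,s)\le h(z)$ for $z\ge s$, and the reverse for $z\le s$. For either order of $j$ and $s$, therefore,

$$\Lambda(j,s)-\Lambda(s,s)=\int_s^j\partial_1\Lambda(z,s)\,dz\le H(j)-H(s).$$

This proves the inequality. Taking $j=0$ gives $H(s)\le s/t$. ∎

*Proof of Theorem 3.*

**Step 1: a sequence of equilibria.** By Lemma 2, we can choose scales $\lambda_0<\lambda_1<\cdots$ tending to infinity with

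$$\lambda_k\le e^{1/N}\lambda_{k-1},\qquad\Phi^*(\lambda_k)\le e\,\Phi^*(\lambda_{k-1}).$$

At the selected equilibrium for $\lambda_k$, let $B_k,\kappa_k,U_k$ be bidder 1's bid, slope and utility. Let $c_k,\gamma_k,q_k$ be a rival's bid, slope and share, so that $q_k\le1/n$. Put

$$S_k=Nf(c_k),\qquad s_k=\ln\frac{f(c_k)}{f(c_{k-1})}.$$

All bids are nondecreasing in $k$. Hence $s_k\ge0$, and both sequences of slopes increase strictly to infinity.

Lemma 1 gives $\Phi^*(\lambda_k)=U_k\,[\gamma_k/(1-q_k)]^N$. Bidder 1 can repeat her previous bid, so $U_k\ge e^{-s_k}U_{k-1}$. Since $(1-q_k)/(1-q_{k-1})\le n/N\le e^{1/N}$, we obtain

$$\gamma_k\le e^{(2+s_k)/N}\gamma_{k-1}.\tag{10}$$

**Step 2: rounding bidder 1's bids up to bids that the rivals use.** Fix $k_0$ with $\kappa_{k_0}\ge\gamma_0$. For $k\ge k_0$, let $m(k)\ge1$ be the least index with $\gamma_{m(k)}>\kappa_k$, and set $\hat B_k=c_{m(k)}$. The sequence $m(k)$ is nondecreasing, and $\hat B_k\ge B_k\ge c_k$ by Lemmas 1 and 2. For $k>k_0$, put

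$$j_k=\ln\frac{f(\hat B_k)}{f(\hat B_{k-1})}=\sum_{i=m(k-1)+1}^{m(k)}s_i.$$

We claim that

$$\ln\frac{\hat B_k}{\hat B_{k-1}}\le\Lambda(j_k,s_k)+\frac{8j_k}{\rho N}.\tag{11}$$

If $m(k)=m(k-1)$, both sides vanish. Otherwise $s_{m(k)}\le j_k$. Since $\gamma_{m(k)-1}\le\kappa_k$, inequality (10) gives $\gamma_{m(k)}\le e^{(2+j_k)/N}\kappa_k$. By Lemma 1, $\hat B_k$ is a best response against $S_k$ for the value

$$\hat v=\sigma(\gamma_{m(k)})+\frac{\gamma_{m(k)}}{S_k}\le\frac{\gamma_{m(k)}}{\kappa_k}\lambda_k\le E\lambda_{k-1},\qquad\text{where }E=e^{(3+j_k)/N}.$$

Let $Q=S_{k-1}/f(\hat B_{k-1})$. Against fixed opponents, a bidder's payment increases with her bid. Since $\hat B_{k-1}\ge B_{k-1}$ and $f$ secures $\rho$,

$$\frac{\hat B_{k-1}}{1+Q}\ge\rho\lambda_{k-1}.$$

Apply (1), with value $\hat v$ and opposing weight $S_k$, to the deviation from $\hat B_k$ to $\hat B_{k-1}$:

$$\begin{aligned}\frac{\hat B_k}{\hat B_{k-1}}-1&\le(1-e^{-j_k})\left(\frac E{\rho(1+Q)}-1\right)\frac{Qe^{s_k}}{1+Qe^{s_k}}\\&\le(1-e^{-j_k})\left(\phi(s_k)+\frac{E-1}{\rho}\right).\end{aligned}$$

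For $y,z\ge0$ we have $1+y+z/\rho\le(1+y)(1+z)^{1/\rho}$. Hence

$$\ln\frac{\hat B_k}{\hat B_{k-1}}\le\Lambda(j_k,s_k)+\frac1\rho\ln\bigl(1+(1-e^{-j_k})(E-1)\bigr).$$

If $j_k\ge1$, the last logarithm is at most $\ln E\le4j_k/N$. If $j_k\le1$, it is at most $j_k(e^{4/N}-1)\le8j_k/N$, because $N\ge4$. This proves (11).

**Step 3: summation.** Sum (11), apply Lemma 6, and split each $H(j_k)$ by subadditivity:

$$\ln\frac{\hat B_k}{\hat B_{k_0}}\le\sum_{i=m(k_0)+1}^{m(k)}\left(H(s_i)+\frac{8s_i}{\rho N}\right)+\sum_{i=k_0+1}^{k}\left(\frac{s_i}t-H(s_i)\right).$$

Both summands are nonnegative for every $i$. We may therefore extend both sums to $1\le i\le\ell$, where $\ell=\max(k,m(k))$. The terms in $H$ then cancel. Since $c_\ell=\max(c_k,\hat B_k)=\hat B_k$,

$$\ln\frac{\hat B_k}{\hat B_{k_0}}\le\left(\frac1t+\frac8{\rho N}\right)\ln\frac{f(\hat B_k)}{f(c_0)}.$$

Finally, $\hat B_k\ge\rho\lambda_k\to\infty$. Dividing by $\ln\hat B_k$ and letting $k\to\infty$ proves the theorem. ∎

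### A.5 Proof of Theorem 4(c)

Put $\beta=1-1/\alpha$. By hypothesis, $\beta$ and $D$ are bounded away from $0$. In particular, $\theta=O(\ln n)$.

**Upper bounds on the guarantees.** Suppose $G(f)\ge1-\varepsilon$, where $\varepsilon>0$ tends to $0$ along the sequence. Revenue is at most $b_1$, and it is also at most $xb_1+(1-x)\lambda/\alpha$. So every equilibrium satisfies

$$b_1\ge(1-\varepsilon)\lambda,\qquad x(1-b_1/\lambda)+\beta(1-x)\le\varepsilon.$$

For $0<\delta\le1$, inequality (2) gives

$$f\bigl((1-\varepsilon-\delta\varepsilon)\lambda\bigr)\le S/\delta,\tag{12}$$

where $S$ is the weight opposing bidder 1. Take $\delta=1$ and use $S\le Nf(\lambda/\alpha)$ to get

$$d(f)\le\frac{\ln N}{\ln((1-2\varepsilon)\alpha)}\le(1+o(1))\theta.\tag{13}$$

For small $\varepsilon$, we also have $S=f(b_1)(1-x)/x\le(2\varepsilon/\beta)f(\lambda)$. Using this in (12), with $\delta=1/\ln(1/\varepsilon)$, gives

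$$d(f)\ge\frac{\ln(\beta\delta/(2\varepsilon))}{-\ln(1-\varepsilon-\delta\varepsilon)}=(1+o(1))\frac{\ln(1/\varepsilon)}{\varepsilon}.$$

For fixed $c\in(0,1)$ and $\varepsilon=c(\ln\theta)/\theta$, this contradicts (13). Hence $1-G_{\rm all}\ge(1-o(1))(\ln\theta)/\theta$.

Now suppose that $f$ is regular. For any $y>0$, take an equilibrium with $b_1=y$. The arithmetic-geometric mean inequality gives $4\beta x(1-x)(1-y/\lambda)\le\varepsilon^2$. By (4),

$$\eta(y)=\frac{y/\lambda}{(1-x)(1-y/\lambda)}\ge\frac{4\beta(1-\varepsilon/\beta)(1-\varepsilon)}{\varepsilon^2}.$$

This holds for every $y$, so

$$d(f)\ge(1-o(1))\frac{4\beta}{\varepsilon^2}.\tag{14}$$

For fixed $c\in(0,1)$ and $\varepsilon=2c\sqrt{\beta/\theta}$, this contradicts (13). Hence $1-G_{\rm reg}\ge(2-o(1))\sqrt{\beta/\theta}$.

**A matching power.** Set $1-x=1/\sqrt{\beta\theta}$. The proof of Theorem 1 supplies an exponent $p\ge\pi(x)\ge(1-o(1))\theta$ whose equilibrium gives bidder 1 the share $x$. At scale $1$, equation (4) and $a_2\le1/2$ give

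$$1-b_1\le\frac1{p(1-x)},\qquad b_2\ge\frac{1-2/p}{\alpha}.$$

The loss is therefore

$$x(1-b_1)+(1-x)(1-b_2)\le\frac1{p(1-x)}+(1-x)\left(\beta+\frac2p\right)\le(2+o(1))\sqrt{\frac\beta\theta}.$$

**A matching staircase.** Choose

$$M=\left\lfloor\frac{\ln N}{\ln(\theta\ln\theta)}\right\rfloor,\qquad C=1+\frac2\theta,\qquad Q=\frac1\theta,$$

and let $r=(\alpha/C)^{1/M}$ and $J=(N/Q)^{1/M}$. Since $\theta=O(\ln n)$, we have $M\to\infty$ and $1/n=o(1/\theta)$. Moreover,

$$r-1\sim\frac{\ln\theta}{\theta},\qquad J\ge\theta\ln\theta,\qquad\mu\le\frac{1+o(1)}{\theta^2}.$$

So eventually $\mu/(AQ)<2/\theta$, and Lemma 4 gives

$$G(f_{r,J})\ge\frac{N/n}{(1+2/\theta)(r+\mu)(1+1/\theta)}=1-(1+o(1))\frac{\ln\theta}{\theta}.\qquad∎$$
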